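# Attention Noise Has an Exact Price: Optimal Noise-Robust Fact-Storing MLPs for Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

An MLP that stores facts inside a Transformer must answer queries that attention has perturbed. Garcia et al. (2026) showed that $O(F\log F)$ parameters store $F$ facts in dimension $d$, provided $F\lesssim d^3/\log F$ and the perturbations stay below a radius that is at most of order $\sqrt{d/(F\log F)}$. We determine the optimal trade-off between storage and noise. Under isotropic embeddings, we give a closed-form gated MLP that withstands every perturbation of norm $\varepsilon$ using $O(F(\log F+\varepsilon^2d))$ parameters and the same order of bits. It allows constant $\varepsilon$ and exponentially many facts. We prove that no model class does better, and we find the leading constant: when $\varepsilon\to0$ and $\ln F=o(d)$, each fact costs
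$$(1+o(1))\big(\sqrt{\ln F}+\varepsilon\sqrt d\big)^2$$
nats. A similar formula holds for all $\varepsilon<1/\sqrt2$. With factored weights, the same scaling holds for arbitrary separated embeddings. Finally, when the noise comes from junk tokens, $O(F\log F)$ parameters tolerate noise of constant norm.

## 1 Introduction

Language models keep much of their factual knowledge in MLP layers, which map key embeddings to value embeddings. Inside a Transformer, the MLP receives an attention output that is only close to the key. A theory of fact storage should therefore say what this noise costs.

The main theorem of Garcia et al. (2026, Theorem 5.2) gives a first answer. A bilinear Hebbian MLP with $\Theta(F\log F)$ parameters stores $F$ facts on isotropic embeddings in $\mathbb R^d$ if the attention noise satisfies
$$\varepsilon_{\rm attn}\ \lesssim\ \frac1{L_{\rm bil}}\sqrt{\frac d{F\log F}},\tag{1}$$
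where $L_{\rm bil}\gtrsim1$ is the Lipschitz constant of their kernel. This leaves three gaps:

(i) The radius (1) shrinks polynomially in $F$ and has no matching lower bound.

(ii) The construction needs $F\lesssim d^3/\log F$, and its bit complexity carries an extra factor $\log d$.

(iii) For other embeddings, the parameter count is multiplied by penalty factors that can be large even for well-separated embeddings.

Our starting point is to make the hidden layer *sparse*. Each fact activates a few neurons, and the gate shuts off the rest, so noise in the silent neurons never reaches the output. We obtain the following results.

- **Optimal capacity under noise (Section 3).** A sparse Hebbian MLP tolerates all perturbations of norm $\varepsilon$ with $O(F(\log F+\varepsilon^2d))$ parameters and bits, for $d\ln F\le F\le e^{cd}$ and $\varepsilon\le c$.

- **The exact cost of noise (Section 4.1).** We prove a matching lower bound for every model class and locate the sharp threshold in bits. One-hidden-layer gated MLPs attain it.

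- **Arbitrary embeddings (Section 4.2).** If keys and values each have constant pairwise separation, an MLP with factored weights needs only $O((F+d)(\log F+\varepsilon^2d))$ parameters. No other feature of the geometry enters.

- **Transformer blocks (Section 5).** With $O(F\log F)$ bits, the optimal worst-case noise ceiling has order $\sqrt{\log F/d}$. If the noise is a mixture of junk tokens, it is enough that attention puts half of its weight on the key.

Together, these results replace the sufficient condition (1) with a necessary and sufficient one. Complete proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Formalizing Noise-Robust Storage

Keys $k_1,\dots,k_F$ and values $v_1,\dots,v_F$ are unit vectors in $\mathbb R^d$. They are *isotropic* if they are all independent and uniform on the sphere. As in the capacity theorems of Garcia et al., each fact has its own value, so a fact set is a bijection $f:[F]\to[F]$. We write $L=\ln F$ and assume that $F$ exceeds an absolute constant. The letters $c,C$ denote positive constants, absolute unless stated otherwise.

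**Definition 2.1 (Robust storage).** The *margin* of a map $g:\mathbb R^d\to\mathbb R^d$ on a query $q$ for fact $i$ is
$$\gamma_i(q)=\min_{j\ne f(i)}\langle g(q),v_{f(i)}-v_j\rangle .$$
The map *stores $f$ at noise $\varepsilon$* if $\gamma_i(q)>0$ for every $i$ and every $q$ with $\|q-k_i\|\le\varepsilon$.

Such a map works behind every attention layer whose noise ceiling $\varepsilon_{\rm attn}$, the largest distance from a query to its key, is at most $\varepsilon$.

**Definition 2.2 (Noise sets).** A *noise set* is a compact subset $\mathcal N$ of the unit ball that contains $0$ and is fixed before the embeddings are drawn. Its Gaussian width is $w(\mathcal N)=\mathbb E\sup_{\xi\in\mathcal N}\langle z,\xi\rangle$, where $z\sim N(0,I_d)$.

The ball of radius $\varepsilon$ has width at most $\varepsilon\sqrt d$.

### 2.2 Model Classes

**Gated MLPs.** We use the class of Garcia et al.,
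$$\mathrm{MLP}(x)=B\big((Ax)\odot\sigma(Gx)\big),\qquad A,G\in\mathbb R^{m\times d},\quad B\in\mathbb R^{d\times m},$$
which has $W=3md$ parameters.

**Finite classes.** A *$b$-bit class* is a set of at most $2^b$ Borel maps $\mathbb R^d\to\mathbb R^d$, fixed before the keys are drawn. The member we select may depend arbitrarily on the embeddings and on $f$. An architecture with $W$ parameters of constant precision is an $O(W)$-bit class.

### 2.3 Related Work

Our closest predecessors are Garcia et al. (2026) and Dugan et al. (2025). The latter store facts on generic keys with $O(\rho^{-2}F\log F)$ parameters, where $\rho$ measures how decodable the values are. They use a factored output matrix, and their capacity theorem concerns noiseless queries. Barnfield et al. (2026) prove the sharp threshold $d^2=2F\ln F$ for noiseless linear memories.

Robust memorization by deep ReLU networks is studied by Egosi et al. (2025) and Kim et al. (2025). At constant separation and $\varepsilon\gtrsim d^{-1/2}$, Kim et al. use $\tilde O(Fd^2\varepsilon^4)$ parameters, where we use $\tilde O(Fd\varepsilon^2)$ for $F\ge d$. Their result also covers arbitrarily small separation, which ours does not.

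Isoperimetry has been combined with counting in the law of robustness (Bubeck and Sellke, 2021) and in lower bounds for similarity queries and filters (Ingber et al., 2015; Goswami et al., 2017; Biton et al., 2026). Our order-level lower bound is an instance of this method. That method yields about $\varepsilon^2d/2$ nats per fact for the noise, which is half of the true cost. To get the constant, we add the overlap argument of Blichfeldt (1929) and Rankin (1955). Tuncel (2009) treats the storage cost of identification under random noise.

Our constructions also use known ingredients:

- Sparse thresholded memories go back to Willshaw et al. (1969) and reappear in computation in superposition (Adler and Shavit, 2024).
- Bubeck et al. (2021) let one neuron sum several data points.
- The code in Section 3 is due to Kautz and Singleton (1964).
- The encoder in Section 4.2 is a sparse regression code (Venkataramanan et al., 2014), read out by an exponential nonlinearity as in Demircigil et al. (2017).

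## 3 Margin and Storage Capacity of Sparse Hebbian MLPs

### 3.1 A Sparse Hebbian MLP Construction

**Codewords.** Choose a prime $M$ with $9L\le M\le F$, and set
$$t=\lceil 8L/\ln M\rceil,\qquad m=tM,\qquad s=\sqrt{F/(Md)}.$$
Then $8\le t\le M$. Neurons are indexed by pairs $(\ell,x)\in\{0,\dots,t-1\}\times\mathbb F_M$.

For $a\in[F]$, let $p_a\in\mathbb F_M[X]$ have the base-$M$ digits of $a-1$ as its coefficients, with the least significant digit as constant term. The codeword $c_a\in\{0,1\}^m$ has ones at the $t$ positions $(\ell,p_a(\ell))$.

**Weights.** Draw a uniform permutation $\pi$ of $[F]$ and form two Hebbian sums:
$$G=\Big[\sum_i c_{\pi(f(i))}k_i^\top\Big]_s,\qquad U=\Big[\sum_j c_{\pi(j)}v_j^\top\Big]_s,\qquad A=G,\qquad B=\frac1tU^\top.\tag{2}$$
Here $[\cdot]_s$ rounds each entry, independently and without bias, to one of the two nearest multiples of $s$.

**Gate.** Let $\sigma:\mathbb R\to[0,1]$ equal $0$ on $(-\infty,1/8]$ and $1$ on $[1/4,\infty)$. The hard sigmoid $\min\{1,\max\{0,8z-1\}\}$ is an example.

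### 3.2 Margin Scaling

> **Key Result: noise enters the margin through its Gaussian width.**
>
> **Theorem 3.1 (Noisy Margin, Isotropic Embeddings).** There is an absolute constant $C_0\ge1$ with the following property. Let $\mathcal N$ be a noise set, and suppose that
> $$\beta:=C_0\sqrt{\frac{F\,(\ln F+w(\mathcal N)^2)}{md}}\le\frac18 .$$
> With probability at least $1-2F^{-2}$ over the embeddings, the following holds for every bijection $f$. With probability at least $1-2/F$ over its own randomness, the MLP (2) can be encoded in $O(md)$ bits and satisfies
> $$\gamma_i\big(\kappa(k_i+\xi)\big)\ \ge\ \kappa\Big(\underbrace{7/8}_{\text{signal}}-\underbrace{10\beta}_{\text{cross-talk and noise}}\Big)$$
> for all $i\in[F]$, $\xi\in\mathcal N$ and $\kappa\in[1/2,1]$.

See Appendix A.2 for the proof. For $\mathcal N=\{0\}$, the cross-talk has the order $\sqrt{F\log F/(md)}$ found by Garcia et al. (2026, Theorem 4.1), without their restriction $m\lesssim d^2/\log F$.

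### 3.3 Fact-Storage Capacity

**Corollary 3.2 (Noise-Robust Capacity).** Suppose that $F\ge d\ln F$ and $\ln F+w(\mathcal N)^2\le cd$. Then $M$ can be chosen so that the margin in Theorem 3.1 is at least $3\kappa/4$ and
$$W=O\big(F(\ln F+w(\mathcal N)^2)\big).$$
In particular, if $\ln F+\varepsilon^2d\le cd$, then $O(F(\ln F+\varepsilon^2d))$ parameters and bits store every fact set at noise $\varepsilon$.

Without the assumption $F\ge d\ln F$, the bound gains an additive term $O(d\ln^2F)$. This is below the $d\log^3F$ parameters that the hypotheses of Garcia et al. require.

## 4 The Exact Cost of Attention Noise

### 4.1 Isotropic Embeddings

We first show that Corollary 3.2 is optimal up to a constant factor.

**Proposition 4.1 (Information-Theoretic Lower Bound).** Let $d\ge3$ and $0\le\varepsilon\le1$, and fix $f$. Under isotropic embeddings, a $b$-bit class contains a map that stores $f$ at noise $\varepsilon$ with probability at most
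$$2^b\exp\big(-F\ln F-(F-1)(d-2)\varepsilon^2/2\big).$$

The exact cost per fact, in nats, is
$$\Lambda=\left(\sqrt{\ln F}+\sqrt{\frac d2\ln\frac1{1-2\varepsilon^2}}\right)^2 .$$
As $\varepsilon\to0$, this is asymptotic to $\Lambda_0=(\sqrt{\ln F}+\varepsilon\sqrt d)^2$.

> **Key Result: robust storage has a sharp threshold.**
>
> **Theorem 4.2 (Exact Storage Cost).** Let the embeddings be isotropic, with $F\to\infty$, $\ln F=o(d)$ and $\limsup\varepsilon<1/\sqrt2$. Fix $\eta\in(0,1)$.
>
> (a) For any prescribed $f$, a class of at most $e^{(1-\eta)F\Lambda}$ maps, fixed before the keys are drawn, contains a map storing $f$ at noise $\varepsilon$ with probability $o(1)$.
>
> (b) There is a fixed class of at most $e^{(1+\eta)F\Lambda}$ gated MLPs such that, with probability $1-o(1)$, every bijection is stored at noise $\varepsilon$ by one of its members.

Proposition 4.1 and part (a) are proved in Appendix A.3, and part (b) in Appendix A.5. No constant $\varepsilon>1/\sqrt2$ is feasible, because two random keys are at distance $\sqrt2+o(1)$.

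### 4.2 Beyond Isotropic Embeddings

For small $\varepsilon$, the construction that attains the threshold does not need random embeddings.

> **Key Result: with factored weights, separation is the only geometric requirement.**
>
> **Theorem 4.3 (Robust Capacity, Arbitrary Embeddings).** Fix $\eta\in(0,1)$ and $\mu\in[0,1)$. There are $\varepsilon_0,F_0,C_1>0$, depending only on $\eta$ and $\mu$, such that the following holds for $F\ge F_0$ and $\varepsilon\le\varepsilon_0$.
>
> Let the keys and values be any unit vectors with $\langle k_i,k_j\rangle\le\mu$ and $\langle v_i,v_j\rangle\le\mu$ for $i\ne j$. With probability at least $1-2F^{-2}$ over two standard Gaussian matrices $P_K,P_V$, each with $d$ columns and at most $C_1\Lambda_0$ rows, every bijection is stored at noise $\varepsilon$ by a gated MLP of width $F$ with
> $$\sigma=\exp,\qquad A=G=\Phi_KP_K,\qquad B=P_V^\top\Phi_V^\top .$$
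> Here $\Phi_K,\Phi_V$ are multiples of $0/1$ matrices and are computable in polynomial time. The four factors have $O_{\eta,\mu}((F+d)\Lambda_0)$ entries. Given $P_K,P_V$, the MLP lies in a class that does not depend on the embeddings and has size at most
> $$\exp\Big(F\Big[\frac{(1+\eta)(\Lambda_0+\ln F)}{(1-\mu)^2}-\ln F+1\Big]\Big).\tag{3}$$

See Appendix A.4 for the proof. It also shows that storing $P_K$ and $P_V$ adds only $o(F\Lambda_0)$ bits when $F/(d\ln d)\to\infty$.

The crowding and alignment penalties of Garcia et al. (2026, Corollary 4.5) do not appear. The counts differ in kind, however: we count the entries of the factors, as Dugan et al. do for the output matrix, whereas Garcia et al. count dense matrices.

## 5 Integrating Robust MLPs into Transformers

### 5.1 The Optimal Attention Noise Ceiling

Corollary 3.2 and Proposition 4.1 give the optimal form of the theorem of Garcia et al., in their model class and with their parameter count.

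> **Key Result: the optimal capacity of a Transformer block.**
>
> **Corollary 5.1.** Let the embeddings be isotropic, with $F\ge d\ln F$ and $\ln F+\varepsilon^2d\le cd$. At a constant average number of bits per parameter,
> $$W=\Theta\big(F(\log F+\varepsilon^2d)\big)$$
> MLP parameters are, with high probability, necessary and sufficient to answer every query allowed by the ceiling $\varepsilon_{\rm attn}\le\varepsilon$.

At $W=O(F\log F)$, the optimal ceiling therefore has order $\sqrt{\log F/d}$. Theorem 4.2 gives the constant: when $\ln F=o(d)$, a budget of $aF\log_2F$ bits with $a>1$ fixed supports the ceiling $(\sqrt a-1+o(1))\sqrt{\ln F/d}$.

**Comparison with (1).** Our radius at $W=\Theta(F\log F)$ exceeds (1) by a factor of order $L_{\rm bil}\sqrt F\,\log F/d$. For $F=d^{5/2}$, the tolerated noise rises from at most $d^{-3/4}/\sqrt{\log d}$ to $d^{-1/2}\sqrt{\log d}$, up to constants. For $F\ge d^3$, the earlier theorem does not apply.

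### 5.2 Junk Tokens Are Cheap

In the sequential recall task of Garcia et al., a key is surrounded by junk tokens and followed by a query token. The resulting noise fills only a small part of the ball.

**Corollary 5.2.** Suppose the junk and query tokens have unit embeddings $e_1,\dots,e_J$, with $J\le F$, chosen independently of the isotropic keys and values. Let $F\ge d\ln F$ and $d\ge C\ln F$. With high probability, an MLP with $O(F\log F)$ parameters and bits has margin at least $3/8$ on every convex combination of one key and these tokens that gives the key weight at least $1/2$.

*Proof.* Such a combination equals $\kappa(k_i+\xi)$ with $\kappa\in[1/2,1]$ and $\xi\in\mathcal N=\mathrm{conv}\{0,e_1,\dots,e_J\}$. Since $w(\mathcal N)\le\sqrt{2\ln(J+1)}$, Corollary 3.2 applies. ∎

An attention head with identity value and output maps produces convex combinations of its tokens. The guarantee holds at every context length, and $\varepsilon_{\rm attn}$ may be a constant.

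## 6 Discussion

Worst-case attention noise changes the cost of a fact only by a constant factor up to radius $\sqrt{\log F/d}$. Beyond that radius, the cost grows like $\varepsilon^2d$. A Hebbian MLP with a sparse hidden layer achieves this scaling.

Our lower bounds count bits, so they do not constrain parameters of unlimited precision. The exact constant is attained by width-$F$ MLPs with an exponential gate, while the narrow MLP of Section 3 is optimal only up to a constant factor. We treat bijective fact sets and report no experiments. The exact cost when many keys share a value, or when $\ln F$ is proportional to $d$, remains open.

## Appendix A: Theory

### A.1 Standard Tools

**(T1) Sphere moments.** For $k$ uniform on the sphere, $\mathbb Ee^{\langle k,x\rangle}\le e^{\|x\|^2/(2d)}$. This follows by comparing even moments with those of a Gaussian. Hence $\mathbb P(|\langle k,x\rangle|>u)\le2e^{-du^2/2}$ for unit $x$.

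**(T2) Talagrand's comparison inequality** (Vershynin, 2018, Theorems 8.5.5 and 8.6.1). Suppose a random vector $X$ satisfies $\mathbb Ee^{\langle X,x\rangle}\le e^{K^2\|x\|^2}$ for all $x$. For any noise set $T$ and $u\ge0$, with probability at least $1-2e^{-u^2}$,
$$\sup_{x\in T}|\langle X,x\rangle|\le CK(w(T)+u).$$

**(T3) Gaussian estimates** (Ledoux, 2001; Vershynin, 2018).

- A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $u$ with probability at most $e^{-u^2/2}$.
- A $D\times d$ standard Gaussian matrix has expected operator norm at most $\sqrt D+\sqrt d$.
- The expected maximum $a_p$ of $p$ independent standard Gaussians satisfies $a_p^2\le2\ln p$ and $a_p^2/(2\ln p)\to1$.

**(T4) Spherical isoperimetry** (Ledoux, 2001, Section 2.1). Let $\nu$ be the uniform probability measure on the sphere, and let $S^\varphi$ be the closed geodesic $\varphi$-neighborhood of a set $S$. For $|\theta|\le\pi/2$, put
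$$\Psi(\theta)=\nu\{x:x_1\ge\sin\theta\}=c_d\int_\theta^{\pi/2}\cos^{d-2}u\,du,\qquad c_d\asymp\sqrt d .$$
Extend $\Psi$ by $1$ on the left and by $0$ on the right. If $S$ is nonempty and $\nu(S)\ge\Psi(\theta)$, then $\nu(S^\varphi)\ge\Psi(\theta-\varphi)$.

### A.2 Sparse Hebbian MLPs

Call a vector *$t$-sparse* if it has at most $t$ nonzero entries. Let $\|e\|_{(t)}$ be the largest Euclidean norm of $t$ coordinates of $e$. This is a norm, and $|\langle e,y\rangle|\le\|e\|_{(t)}\|y\|$ for $t$-sparse $y$.

**Lemma A.1 (Code geometry).** Distinct codewords have inner product at most $t/8$. Moreover, $t\le16F/M$, and every $t$-sparse $y\in\mathbb R^m$ satisfies
$$\sum_a\langle c_a,y\rangle^2\le19\,\frac FM\,\|y\|^2 .$$

*Proof.* The polynomials $p_a$ are distinct and have degree at most $\lceil L/\ln M\rceil-1<t/8$. Two of them therefore agree in fewer than $t/8$ points.

If $M\le\sqrt F$, then $t\le M\le F/M$. Otherwise $t\le16\le16F/M$.

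Now consider $\Sigma=\sum_ac_ac_a^\top$. Once all other digits are fixed, the constraint $p_a(\ell)=x$ determines the lowest digit. So the diagonal entries of $\Sigma$ are at most $\lceil F/M\rceil\le2F/M$.

Two constraints at distinct evaluation points determine the two lowest digits, and two different constraints at the same point are incompatible. So the off-diagonal entries are at most $\lceil F/M^2\rceil$.

By Gershgorin's theorem, each $t\times t$ principal submatrix of $\Sigma$ has norm at most $2F/M+tF/M^2+t\le19F/M$. ∎

**Lemma A.2 (Uniform noise bound).** Let $Z$ be a random $m\times d$ matrix with
$$\mathbb Ee^{\langle y,Zx\rangle}\le e^{10s^2\|y\|^2\|x\|^2}\quad\text{for all }x\text{ and all }t\text{-sparse }y.\tag{4}$$
For any noise set $T$, with probability at least $1-F^{-5}$,
$$\sup_{x\in T}\|Zx\|_{(t)}\le Cs\,(w(T)+\sqrt L).$$

*Proof.* For each support of size $t$, take a $1/2$-net of the corresponding unit sphere with at most $5^t$ points. Let $Y$ be the union of these nets. Then $\|e\|_{(t)}\le2\max_{y\in Y}\langle y,e\rangle$ for all $e$. Since $t\ln M\le9L$,
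$$|Y|\le\binom mt5^t\le(5eM)^t\le M^{3t}\le F^{27}.$$
Apply (T2) to $X=Z^\top y$ with $u^2=33L$, and take a union bound over $y\in Y$. ∎

**Proof of Theorem 3.1.**

*Concentration of the weights.* Fix any assignment of the codewords to the keys, and write $c^{(i)}$ for the codeword of key $i$. Given the keys, the rounding errors in $G$ are independent and centered, and each lies in an interval of length $s$. Hoeffding's lemma, (T1) and Lemma A.1 give, for $t$-sparse $y$,
$$\mathbb Ee^{\langle y,Gx\rangle}\le\exp\Big(\frac{s^2\|y\|^2\|x\|^2}8+\frac{\|x\|^2}{2d}\sum_a\langle c_a,y\rangle^2\Big)\le e^{10s^2\|y\|^2\|x\|^2}.$$
So $G$ satisfies (4). The same computation shows that $G-c^{(i)}k_i^\top$ satisfies (4) conditionally on $k_i$.

Apply Lemma A.2 to each $G-c^{(i)}k_i^\top$ with $T=\{0,k_i\}$. Apply it also to $G$, once with $T=\mathcal N$ and once with $T$ the unit ball. Note that $s/\sqrt t=\sqrt{F/(md)}$. If $C_0$ is large enough, then with probability at least $1-F^{-3}$,
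$$\max_i\sup_{\xi\in\mathcal N}\|G(k_i+\xi)-c^{(i)}\|_{(t)}\le\beta\sqrt t,\qquad\max_r\|G_r\|\le Cs(\sqrt d+\sqrt L),\tag{5}$$
where $G_r$ is row $r$. In the same way, with probability at least $1-F^{-3}$,
$$\max_j\|Uv_j-c_{\pi(j)}\|_{(t)}\le\beta\sqrt t,\qquad\max_r\|U_r\|\le Cs(\sqrt d+\sqrt L).\tag{6}$$

*All fact sets.* By Markov's inequality, with probability at least $1-F^{-2}$ the keys are such that (5) fails with probability at most $1/F$ over a uniform assignment and the rounding. The same holds for the values and (6). These two events do not involve $f$. For every $f$, both $\pi$ and $\pi\circ f$ are uniform, so (5) and (6) hold together with probability at least $1-2/F$. Assume from now on that they hold.

*The hidden layer.* Fix $q=\kappa(k_i+\xi)$ and let $c=c_{\pi(f(i))}$. Write $Gq=\kappa(c+e)$, so that $\|e\|_{(t)}\le\beta\sqrt t$. Define $u$ by
$$(Gq)\odot\sigma(Gq)=\kappa(c+u).$$
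There are three cases for a neuron $r$.

- If $c_r=1$ and $e_r\ge-1/2$, the gate equals $1$, so $u_r=e_r$.
- If $c_r=1$ and $e_r<-1/2$, then $1+u_r\in[0,1/2]$, so $|u_r|\le1\le2|e_r|$.
- If $c_r=0$, then $|u_r|\le|e_r|$, and $u_r=0$ unless $e_r>1/8$.

Since $\|e\|_{(t)}\le\sqrt t/8$, fewer than $t$ coordinates have $e_r>1/8$. Hence $u$ is a sum of two $t$-sparse vectors, of norms at most $2\beta\sqrt t$ and $\beta\sqrt t$.

*The readout.* Write $Uv_j=c_{\pi(j)}+e'$. Then
$$\frac t\kappa\langle\mathrm{MLP}(q),v_j\rangle-\langle c_{\pi(j)},c\rangle=\langle c_{\pi(j)},u\rangle+\langle e',c\rangle+\langle e',u\rangle .$$
By (6), the right side has absolute value at most $3\beta t+\beta t+3\beta^2t\le5\beta t$. The inner product $\langle c_{\pi(j)},c\rangle$ equals $t$ for $j=f(i)$ and is at most $t/8$ otherwise. This gives the margin $\kappa(7/8-10\beta)$.

*Bit complexity.* Lemma A.1 gives $m\le16F$, so $\beta\le1/8$ forces $d\ge L$. By (5) and (6), each row of $G/s$ and $U/s$ is an integer vector with Euclidean norm $O(\sqrt d)$, hence with $\ell_1$ norm $O(d)$. Writing each entry as a sign and a unary number takes $O(d)$ bits per row. The scalars $s$ and $t$ are determined by $F,d,M$. ∎

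**Proof of Corollary 3.2.** By Bertrand's postulate, the largest prime $M\le F$ gives $m\ge4F$, and hence $\beta\le1/80$ if $c$ is small. Take the smallest prime $M\in[9L,F]$ with $\beta\le1/80$. The margin is then at least $3\kappa/4$.

If $M$ is the first prime in this interval, then $m\le M^2=O(L^2)$.

Otherwise, the preceding prime is at least $M/2$, and its value of $t$ is at least as large. Its width $m'$ thus satisfies $m'\ge m/2$. By minimality, $m'd<6400\,C_0^2F(L+w(\mathcal N)^2)$.

In both cases $md=O(F(L+w(\mathcal N)^2)+dL^2)$, and $dL^2\le FL$ when $F\ge dL$. ∎

### A.3 Lower Bounds

**Lemma A.3 (Caps).** For $\theta\ge0$ and $0\le\varphi\le\pi/2$,
$$\Psi(\theta+\varphi)\le\Psi(\theta)\cos^{d-2}\varphi .\tag{7}$$
If $\theta\sqrt d\to\infty$ and $\limsup\theta<\pi/2$, then
$$\ln(1/\Psi(\theta))=(1+o(1))\,d\ln\sec\theta .\tag{8}$$

*Proof.* For $0\le u\le\pi/2-\varphi$ we have $0\le\cos(u+\varphi)\le\cos u\cos\varphi$. Integrating gives (7), and in particular $\Psi(\theta)\le\cos^{d-2}\theta$.

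Integrating only over $[\theta,\theta+d^{-1/2}]$ gives $\Psi(\theta)\ge c\cos^d(\theta+d^{-1/2})$. The derivative of $\ln\sec$ is $\tan$, so the shift by $d^{-1/2}$ changes $d\ln\sec\theta$ by $O(\theta\sqrt d)$. This is negligible against $d\ln\sec\theta\ge d\theta^2/2$. ∎

**Safe sets.** Condition on the values, and fix $f$ and a map $g$. Let $S_i$ be the set of unit vectors $k$ such that $\gamma_i(q)>0$ whenever $\|q-k\|\le\varepsilon$.

Points of different sets $S_i$ are more than $2\varepsilon$ apart, since otherwise their midpoint would decode to two values. For $\varepsilon>0$, replace each $S_i$ by its closure, which keeps these distances at least $2\varepsilon$. For $\varepsilon=0$, the sets are already disjoint and Borel. Since the keys are independent,
$$\mathbb P(g\text{ stores }f\text{ at noise }\varepsilon)\le\prod_i\nu(S_i).\tag{9}$$

**Proof of Proposition 4.1.** Arcs are longer than chords, so the neighborhoods $S_i^\varepsilon$ are disjoint. By the AM–GM inequality, $\prod_i\nu(S_i^\varepsilon)\le F^{-F}$.

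At most one of these neighborhoods has measure above $1/2$. For each of the others, write $\nu(S_i^\varepsilon)=\Psi(\theta_i)$ with $\theta_i\in[0,\pi/2]$. By (T4) and (7),
$$\nu(S_i)\le\Psi(\theta_i+\varepsilon)\le\nu(S_i^\varepsilon)\,e^{-(d-2)\varepsilon^2/2}.$$
Insert these bounds in (9) and sum over the class. ∎

For the sharp bound, we enlarge the neighborhoods by a factor of almost $\sqrt2$. They may then overlap, but only a bounded number of times.

**Lemma A.4 (Bounded overlap).** Let $\zeta\in(0,1)$, and let $\varphi\in[0,\pi/2)$ satisfy $\sin^2\varphi=2(1-\zeta)\varepsilon^2$. Then $\sum_i\nu(S_i^\varphi)\le1/\zeta$.

*Proof.* For $\varepsilon=0$ this follows from disjointness. Otherwise, suppose $x$ lies in $n\ge1$ of the neighborhoods. Choose points $y_1,\dots,y_n$ from the corresponding sets with $\langle x,y_a\rangle\ge\cos\varphi$. Their pairwise inner products are at most $1-2\varepsilon^2$, so
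$$n^2\cos^2\varphi\le\Big\|\sum_ay_a\Big\|^2\le n^2-2\varepsilon^2n(n-1).$$
This gives $1-\zeta\ge1-1/n$, that is, $n\le1/\zeta$. Integrate over $x$. ∎

**Proof of Theorem 4.2(a).** By passing to subsequences, assume $\varepsilon\to\varepsilon_*<1/\sqrt2$. Fix $\zeta\in(0,1)$, take $\varphi$ from Lemma A.4, and let $\theta=\sqrt{2(1-\zeta)L/d}$. Then $\theta\to0$ and $\theta\sqrt d\to\infty$, so (8) gives $\Psi(\theta)=F^{-(1-\zeta)+o(1)}$.

If $\nu(S_i)\ge\Psi(\theta+\varphi)$, then $\nu(S_i^\varphi)\ge\Psi(\theta)$ by (T4). By Lemma A.4, this happens for at most $1/(\zeta\Psi(\theta))=o(F)$ indices. Hence, uniformly in $g$ and the values,
$$\prod_i\nu(S_i)\le\Psi(\theta+\varphi)^{F-o(F)}=\exp\big(-(1-o(1))\,Fd\ln\sec(\theta+\varphi)\big).$$

If $\varepsilon_*=0$, then
$$d\ln\sec(\theta+\varphi)=(1+o(1))\,d(\theta+\varphi)^2/2=(1-\zeta+o(1))\Lambda .$$
If $\varepsilon_*>0$, then
$$\frac{d\ln\sec(\theta+\varphi)}\Lambda\ \to\ \frac{\ln(1-2(1-\zeta)\varepsilon_*^2)}{\ln(1-2\varepsilon_*^2)} .$$

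In either case, a small enough $\zeta$ makes (9) eventually at most $e^{-(1-\eta/2)F\Lambda}$. A union bound over the class finishes the proof. ∎

### A.4 Arbitrary Embeddings

We give each fact one neuron. The first lemma says what the incoming and outgoing weights of that neuron must do.

**Lemma A.5 (Winner-take-all).** Let $R\ge1$. Suppose vectors $g_i,b_i\in\mathbb R^d$, with $\|b_i\|\le R$, satisfy
$$\langle g_i,q\rangle\ge1,\qquad\langle g_i-g_j,q\rangle\ge1,\qquad\langle b_i,v_{f(i)}-v_{f(j)}\rangle\ge1$$
for all $j\ne i$ and all $q$ with $\|q-k_i\|\le\varepsilon$. Put $\lambda=\ln(4RF)$. Let $A=G$ have rows $\lambda g_i$, let $B$ have columns $b_i$, and let $\sigma=\exp$. Then the MLP stores $f$ at noise $\varepsilon$.

*Proof.* Take $q$ within $\varepsilon$ of $k_i$, and put $z=Gq$ and $h_r=z_re^{z_r}$. Then $z_i\ge\lambda\ge1$, and $z_j\le z_i-\lambda$ for $j\ne i$.

If $z_j\ge0$, then $0\le h_j\le e^{-\lambda}h_i$. If $z_j<0$, then $|h_j|\le1\le e^{-\lambda}h_i$. The margin is therefore at least $h_i(1-2RFe^{-\lambda})=h_i/2>0$. ∎

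The second lemma finds such weights in a short list.

**Lemma A.6 (Short codes).** Fix $\eta\in(0,1)$ and $\mu\in[0,1)$. There are $\varepsilon_0,F_0,C_1>0$ such that, for $F\ge F_0$ and $\varepsilon\le\varepsilon_0$, there is a set $\mathcal C$ of unit vectors in $\mathbb R^D$ with
$$D\le C_1\Lambda_0,\qquad\ln|\mathcal C|\le\frac{(1+\eta)\Lambda_0}{(1-\mu)^2},$$
and the following property.

Let $x_1,\dots,x_F\in\mathbb R^d$ be unit vectors with pairwise inner products at most $\mu$, and let $P$ be a $D\times d$ standard Gaussian matrix. With probability at least $1-F^{-2}$, we have $\|P\|\le\sqrt d+2\sqrt D$, and we can find $\phi_1,\dots,\phi_F\in\mathcal C$ in polynomial time such that
$$\langle\phi_i,Pq\rangle\ge4,\qquad\langle\phi_i-\phi_j,Pq\rangle\ge4,\qquad\langle\phi_i,P(x_i-x_j)\rangle\ge4\tag{10}$$
for all $j\ne i$ and all $q$ with $\|q-x_i\|\le\varepsilon$.

*Proof.*

*The list.* Choose $\zeta\in(0,1)$ with $(\sqrt2+5\zeta)^2/(2(1-\zeta))<1+\eta$. By (T3), choose $p\ge2$ with $a_p^2\ge2(1-\zeta)\ln p$. Put $\delta=\zeta\sqrt{\Lambda_0}$ and $T=\lceil8/\zeta^2\rceil$. Let $n$ be the least integer with
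$$a:=a_p\sqrt n\ \ge\ \frac{\sqrt{2\Lambda_0}+5\delta}{1-\mu}.\tag{11}$$

Split $D=Tnp$ coordinates into $T$ *trials*, each made of $n$ blocks of size $p$. A member of $\mathcal C$ selects one trial and one coordinate in each block of that trial. It equals $1/\sqrt n$ on the selected coordinates and $0$ elsewhere.

Then $\ln|\mathcal C|=\ln T+n\ln p$, which obeys the stated bound for large $F$. Also $8L\le D\le C_1\Lambda_0$ for some $C_1=C_1(\eta,\mu)\ge1$. Set $\varepsilon_0=\zeta/\sqrt{8C_1}$.

*Selecting the codewords.* For a given $j$ and a given trial, let $\phi$ select the largest coordinate of $Px_j$ in each block. Call the trial *good for $j$* if
$$|\langle\phi,Px_j\rangle-a|\le\delta\quad\text{and}\quad\big\langle\phi,P(x_i-\langle x_i,x_j\rangle x_j)\big\rangle\le\sqrt{2L}+\delta\ \text{ for all }i\ne j.$$

The quantity $\langle\phi,Px_j\rangle$ is a maximum of unit-norm linear forms in the standard Gaussian vector $Px_j$. It is therefore 1-Lipschitz, and its mean is $a$.

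The vector $P(x_i-\langle x_i,x_j\rangle x_j)$ is independent of $Px_j$, and hence of $\phi$. Its inner product with $\phi$ is a centered Gaussian of variance at most $1$.

By (T3), a trial is bad with probability at most
$$2e^{-\delta^2/2}+Fe^{-(\sqrt{2L}+\delta)^2/2}\le3F^{-\zeta^2/2}.$$
Different trials use disjoint rows of $P$, so all $T$ are bad for $j$ with probability at most $3^TF^{-4}$. By (T3), the bound on $\|P\|$ fails with probability at most $e^{-D/2}\le F^{-4}$.

Thus, for large $F$, with probability at least $1-F^{-2}$ the norm bound holds and every $j$ has a good trial. Let $\phi_j$ come from the first good trial for $j$.

*The gaps.* For $i\ne j$, since $a-\delta\ge0$,
$$\langle\phi_i,Px_i\rangle\ge a-\delta,\qquad\langle\phi_j,Px_i\rangle\le\mu a+\sqrt{2L}+2\delta .$$
Recall that $\sqrt{2\Lambda_0}=\sqrt{2L}+\varepsilon\sqrt{2d}$. By (11), at $q=x_i$ all three expressions in (10) are at least
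$$(1-\mu)a-\sqrt{2L}-3\delta\ \ge\ \varepsilon\sqrt{2d}+2\delta .$$
Members of $\mathcal C$ are nonnegative unit vectors, so $\|\phi_i-\phi_j\|\le\sqrt2$. Moving $q$ by at most $\varepsilon$ therefore changes the first two expressions by at most
$$\sqrt2\,\varepsilon\|P\|\le\varepsilon\sqrt{2d}+\varepsilon_0\sqrt{8C_1\Lambda_0}=\varepsilon\sqrt{2d}+\delta .$$
All three remain at least $\delta$, which is at least $4$ for large $F$. ∎

**Proof of Theorem 4.3.** Apply Lemma A.6 to the keys at noise $\varepsilon$, obtaining $\mathcal C_K$, $P_K$ and $\phi_i$. Apply it to the values at noise $0$, obtaining $\mathcal C_V$, $P_V$ and $\psi_j$. Let $D_V$ be the number of rows of $P_V$. Lemma A.5 applies with
$$g_i=P_K^\top\phi_i,\qquad b_i=P_V^\top\psi_{f(i)},\qquad R=\sqrt d+2\sqrt{D_V}+1 .$$
This gives the stated factorization for every $f$.

Given $P_K$ and $P_V$, the map is determined by the *unordered* set of pairs $(\phi_i,\psi_{f(i)})$. These $F$ pairs are distinct by (10). The number of possible maps is thus at most
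$$\binom{|\mathcal C_K||\mathcal C_V|}F\le\Big(\frac{e\,|\mathcal C_K||\mathcal C_V|}F\Big)^F,$$
which is at most (3). ∎

**Storing the projections.** Round the entries of each $D\times d$ projection to multiples of $1/(Dd)$. This changes the matrix by at most $1$ in operator norm, and each expression in (10) by less than $3$. Lemma A.5 therefore still applies.

The entries are bounded by the operator norm, so the rounded matrices take $O_{\eta,\mu}(\Lambda_0d\ln(dL))$ bits. This is $o(F\Lambda_0)$ when $F/(d\ln d)\to\infty$.

### A.5 Attaining the Threshold

**Proof of Theorem 4.2(b).** By passing to subsequences, assume $\varepsilon\to\varepsilon_*<1/\sqrt2$. It suffices to build a random class, independent of the embeddings, that succeeds with probability $1-o(1)$. Averaging then gives a fixed class.

By (T1), with probability $1-o(1)$ all inner products between distinct keys, and between distinct values, are at most $\sqrt{6L/d}=o(1)$.

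*Case $\varepsilon_*=0$.* Theorem 4.3 eventually applies with any fixed $\mu>0$ and any fixed $\eta'\in(0,1)$ in place of $\eta$. Since $L\le\Lambda_0\le\Lambda$, the size (3) is eventually at most $e^{(1+\eta)F\Lambda}$ if $\mu$ and $\eta'$ are small enough.

*Case $\varepsilon_*>0$.* Fix a small $\zeta>0$, and define $\theta\in(0,\pi/2)$ by $\sin\theta=\sqrt2(1+\zeta)\varepsilon_*$. Give each index $i$ its own list of $N=\lceil F/\Psi(\theta)\rceil$ independent uniform unit vectors. Let $y_i$ be the member closest to $k_i$. Then $\langle y_i,k_i\rangle\ge\sin\theta$, except with probability at most $(1-\Psi(\theta))^N\le e^{-F}$.

The pairs $(y_i,k_i)$ are independent across $i$, and both marginals are uniform. By (T1), with probability $1-o(1)$, all $|\langle y_j,k_i\rangle|$ and $|\langle y_j,y_i\rangle|$ with $j\ne i$ are at most $\sqrt{6L/d}$. For $\|q-k_i\|\le\varepsilon$ and large $F$, it follows that
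$$\langle y_i-y_j,q\rangle\ge\sin\theta-\sqrt2\,\varepsilon-o(1)\ge\zeta\varepsilon_*,\qquad\langle y_i,q\rangle\ge\sin\theta-\varepsilon\ge\zeta\varepsilon_* .$$
Apply Lemma A.5 with $g_i=y_i/(\zeta\varepsilon_*)$. Take the vectors $b_i$ from the proof of Theorem 4.3 with $\mu=1/2$, so that they range over a list of size $e^{O(L)}=e^{o(d)}$.

By (8), the logarithm of the class size is at most
$$F(\ln N+o(d))=(1+o(1))\,F\,\frac d2\ln\frac1{1-2(1+\zeta)^2\varepsilon_*^2}.$$
For small $\zeta$, this is eventually at most $(1+\eta)F\Lambda$. ∎
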